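\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\bspi}{{\boldsymbol{\pi}}}
\newcommand{\bsphi}{{\boldsymbol{\phi}}}
\newcommand{\bsPhi}{{\boldsymbol{\Phi}}}
\newcommand{\bstheta}{{\boldsymbol{\theta}}}
\newcommand{\bfb}{{\mathbf{b}}}
\newcommand{\bfe}{{\mathbf{e}}}
\newcommand{\bfr}{{\mathbf{r}}}
\newcommand{\bfu}{{\mathbf{u}}}
\newcommand{\bfw}{{\mathbf{w}}}
\newcommand{\bfz}{{\mathbf{z}}}
\newcommand{\bfA}{{\mathbf{A}}}
\newcommand{\bfD}{{\mathbf{D}}}
\newcommand{\bfI}{{\mathbf{I}}}
\newcommand{\bfP}{{\mathbf{P}}}
\newcommand{\bfZ}{{\mathbf{Z}}}

\title{Convergence of Uncorrected LSTD($\lambda$)\\
without an ergodic theorem}
\author{Claude}
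\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Uncorrected LSTD($\lambda$)
converges almost surely, which is Theorem~2 of \citet{LSTD,Supp}.
Along the sample path, the average eligibility trace at each state
satisfies a linear equation up to a vanishing error.  Solving that
equation shows both that the limit exists and what it is.  The proof
needs no ergodic theorem, stationary process, mixing estimate, or
truncation of the trace.
\end{abstract}

\appendix

\section{Statements}
\label{sec:statements}

Consider a Markov reward process on a finite state space ${\cal S}$,
with transition matrix $\bfP$ and any initial distribution.  Let $\F_t$
be the history $(s_0,r_1,s_1,\ldots,r_t,s_t)$.  Given $\F_t$, the next
state $s_{t+1}$ is drawn from row $s_t$ of $\bfP$, and the reward
$r_{t+1}$ has mean $R(s_t)$.  \citet{Supp} takes the rewards to be
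bounded; we only require $\sup_t\E[r_t^2]<\infty$ (see also
Section~\ref{sec:rewards}).  Let $\bfr$ be the vector with entries
$R(s)$, let $\bsPhi$ be the matrix whose rows are the features
$\bsphi(s)^\top$, and write $\bsphi_t=\bsphi(s_t)$.

Fix $\lambda,\gamma\in[0,1]$ with $\lambda\gamma<1$.  The weights
$\bstheta_T$ of Uncorrected LSTD($\lambda$) solve
$\bfA^{\rm Unc}_T\,\bstheta=\bfb_T$, where
\begin{align}
  \bfA^{\rm Unc}_T
  & = \sum_{t=0}^{T-1} \bsphi_t \left( \bsphi_t
  - (1-\lambda)\,\gamma \sum_{m=1}^{T-t-1}
  (\lambda\gamma)^{m-1}\,\bsphi_{t+m} \right)^\top, \label{eq:A}\\
  \bfb_T
  & = \sum_{t=0}^{T-1} \bsphi_t \sum_{m=0}^{T-t-1}
  (\lambda\gamma)^m\,r_{t+1+m}. \label{eq:b}
\end{align}
The following is Osogami's convergence theorem, in the form established
in Section~A.3 of \citet{Supp}.  Our hypothesis on $\bfP$ holds for every
ergodic chain, and it also allows periodicity and transient states.

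\begin{theorem}
\label{thm:main}
Suppose that $\bfP$ has a unique stationary distribution $\bspi$, and
let $\bfD={\rm Diag}(\bspi)$.  Almost surely, as $T\to\infty$,
\begin{align}
  \frac1T\,\bfA^{\rm Unc}_T & \to \bar\bfA \equiv
  \bsPhi^\top \bfD\,(\bfI-\gamma\bfP)\,
  (\bfI-\lambda\gamma\bfP)^{-1}\,\bsPhi, \label{eq:Abar}\\
  \frac1T\,\bfb_T & \to \bar\bfb \equiv
  \bsPhi^\top \bfD\,(\bfI-\lambda\gamma\bfP)^{-1}\,\bfr. \label{eq:bbar}
\end{align}
If $\bar\bfA$ is invertible, then almost surely $\bstheta_T$ is well
defined for all large $T$ and converges to $\bar\bfA^{-1}\bar\bfb$.
\end{theorem}

For a sequence $X_t$, write $\avg{X_t}=\frac1T\sum_{t=0}^{T-1}X_t$.  We
write $\approx$ between two quantities whose difference tends to $0$
almost surely as $T\to\infty$.  The only probabilistic input to
Theorem~\ref{thm:main} is the following classical fact, which we apply
to vectors entry by entry.

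\begin{lemma}
\label{lem:noise}
Let $u_t$ and $y_t$ be $\F_t$-measurable real random variables, with
$u_t$ uniformly bounded and $\sup_t\E[y_t^2]<\infty$.  Then
$\avg{u_t\,y_{t+1}}\approx\avg{u_t\,\E[y_{t+1}\mid\F_t]}$.
\end{lemma}

For completeness, we also verify that $\bar\bfA$ is invertible under the
usual conditions, a fact due to \citet{TVR}.

\begin{proposition}
\label{prop:inv}
If the chain is irreducible, $\gamma<1$, and the columns of $\bsPhi$ are
linearly independent, then $\bar\bfA$ is invertible.
\end{proposition}

\section{Proofs}
\label{sec:proofs}

This section proves Lemma~\ref{lem:noise}, Theorem~\ref{thm:main}, and
Proposition~\ref{prop:inv}, in that order.

\subsection{Proof of Lemma~\ref{lem:noise}}

We use Rajchman's argument along the squares
\citep[see][Section~5.1]{Chung}.  The variables
$\xi_t=u_t\,(y_{t+1}-\E[y_{t+1}\mid\F_t])$ have $L^2$ norm at most some
constant $c$.  They are orthogonal, because $\xi_t$ is
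$\F_{t+1}$-measurable and $\E[\xi_t\mid\F_t]=0$.  Hence, for $k\ge1$,
\begin{align}
  U_k \equiv \Bigl|\sum_{t<k^2}\xi_t\Bigr|
  + \sum_{k^2\le t<(k+1)^2}|\xi_t|
\end{align}
has $L^2$ norm at most $ck+c(2k+1)\le4ck$.  Thus $\sum_k(U_k/k^2)^2$ has
finite expectation, and so $U_k/k^2\to0$ almost surely.  The lemma
follows, since $|\avg{\xi_t}|\le U_k/k^2$ for $k^2\le T<(k+1)^2$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bfe_t\in\mathbb{R}^{\cal S}$ be the indicator vector of $s_t$, so
that $\bsphi_t^\top=\bfe_t^\top\bsPhi$ and
$\E[\bfe_{t+1}^\top\mid\F_t]=\bfe_t^\top\bfP$.  Define the eligibility
trace by $\bfz_{-1}=\mathbf{0}$ and
$\bfz_t=\bsphi_t+\lambda\gamma\,\bfz_{t-1}$.  It is $\F_t$-measurable,
and it is uniformly bounded because $\lambda\gamma<1$.  For either
$\bfu_t=1$ or $\bfu_t=\bfz_t$, we have
\begin{align}
  \avg{\bfu_{t-1}\,\bfe_t^\top}
  \approx \avg{\bfu_t\,\bfe_{t+1}^\top}
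  \approx \avg{\bfu_t\,\bfe_t^\top}\,\bfP.
  \label{eq:shift}
\end{align}
Here, the first step changes only two bounded terms of the sum, and the
second is Lemma~\ref{lem:noise}.

With $\bfu_t=1$, \eqref{eq:shift} says that every limit point of the
probability vectors $\avg{\bfe_t}$ is stationary, so
$\avg{\bfe_t}\approx\bspi$.  Therefore
$\avg{\bsphi_t\,\bfe_t^\top}=\bsPhi^\top{\rm Diag}(\avg{\bfe_t})
\approx\bsPhi^\top\bfD$.

With $\bfu_t=\bfz_t$, \eqref{eq:shift} turns the recursion for the trace
into a linear equation for $\bfZ_T\equiv\avg{\bfz_t\,\bfe_t^\top}$:
\begin{align}
  \bfZ_T
  = \avg{\bsphi_t\,\bfe_t^\top}
  + \lambda\gamma\,\avg{\bfz_{t-1}\,\bfe_t^\top}
  \approx \bsPhi^\top\bfD + \lambda\gamma\,\bfZ_T\,\bfP.
  \label{eq:balance}
\end{align}
Since $\bfP$ is stochastic and $\lambda\gamma<1$, the matrix
$\bfI-\lambda\gamma\bfP$ is invertible, and we get
\begin{align}
  \bfZ_T \approx \bsPhi^\top\bfD\,(\bfI-\lambda\gamma\bfP)^{-1}.
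  \label{eq:Z}
\end{align}

Now group the terms of \eqref{eq:A}-\eqref{eq:b} by their right factor.
For $0\le k<T$, the coefficient of $r_{k+1}$ is
$\sum_{t\le k}(\lambda\gamma)^{k-t}\bsphi_t=\bfz_k$, and that of
$\bsphi_k^\top$ is
$\bsphi_k-(1-\lambda)\gamma\,\bfz_{k-1}=\bfz_k-\gamma\,\bfz_{k-1}$.  Thus
\begin{align}
  \frac1T\,\bfA^{\rm Unc}_T
  & = \avg{(\bfz_t-\gamma\,\bfz_{t-1})\,\bfe_t^\top}\,\bsPhi
  \approx \bfZ_T\,(\bfI-\gamma\bfP)\,\bsPhi, \label{eq:AZ}\\
  \frac1T\,\bfb_T
  & = \avg{\bfz_t\,r_{t+1}}
  \approx \avg{\bfz_t\,R(s_t)} = \bfZ_T\,\bfr, \label{eq:bZ}
\end{align}
where \eqref{eq:AZ} uses \eqref{eq:shift}, and \eqref{eq:bZ} uses
Lemma~\ref{lem:noise}.  Substituting \eqref{eq:Z} gives
\eqref{eq:Abar}-\eqref{eq:bbar}, as $\bfI-\gamma\bfP$ commutes with
$(\bfI-\lambda\gamma\bfP)^{-1}$.  The claim about $\bstheta_T$ follows
because matrix inversion is defined and continuous near any invertible
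matrix.  Theorem~\ref{thm:main} is proved.

\subsection{Proof of Proposition~\ref{prop:inv}}

Irreducibility makes $\bspi$ positive, so
$\|\bfw\|^2=\bfw^\top\bfD\,\bfw$ defines a norm.  Jensen's inequality and
$\bspi^\top\bfP=\bspi^\top$ give $\|\bfP\bfw\|\le\|\bfw\|$.  For
$\bstheta\ne\mathbf{0}$, take
$\bfw=(\bfI-\lambda\gamma\bfP)^{-1}\bsPhi\,\bstheta\ne\mathbf{0}$.  By the
Cauchy--Schwarz inequality,
\begin{align}
  \bstheta^\top\bar\bfA\,\bstheta
  & = (\bfw-\lambda\gamma\,\bfP\bfw)^\top\,\bfD\,
  (\bfw-\gamma\,\bfP\bfw)\\
  & \ge (\|\bfw\|-\lambda\gamma\,\|\bfP\bfw\|)\,
  (\|\bfw\|-\gamma\,\|\bfP\bfw\|) > 0,
\end{align}
which proves the proposition.

\section{Details of comparison with earlier work}

This section identifies the steps of earlier proofs that are removed and
the ideas that are borrowed.  Section~\ref{sec:proofs} does not depend
on it.

\subsection{Earlier proofs}

\citet{Supp} passes from \eqref{eq:A}-\eqref{eq:b} to expectations by
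invoking the pointwise ergodic theorem.  That step is brief on the page,
but it carries the whole difficulty.  The summands depend on $T$ and on
arbitrarily long stretches of the path, so convergence of the state
frequencies does not by itself justify it.  In full, one extends the
inner sums to infinity and bounds the error, shows that the shift on the
stationary path space is ergodic, applies Birkhoff's theorem, transfers
the conclusion to the given initial distribution, and sums a matrix
series.  Lemma~\ref{lem:noise} and \eqref{eq:shift}-\eqref{eq:Z} replace
all of this, including the proof of Birkhoff's theorem.

The LSTD($\lambda$) of \citet{Boyan} uses the same $\bfb_T$ and the matrix
$\sum_{t<T}\bfz_t(\bsphi_t-\gamma\bsphi_{t+1})^\top
=\bfA^{\rm Unc}_T-\gamma\,\bfz_{T-1}\bsphi_T^\top$.  A bounded change of
$\bfA^{\rm Unc}_T$ does not affect \eqref{eq:Abar}, so
Theorem~\ref{thm:main} also covers Boyan's method and any fixed
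regularization.  Conversely, convergence proofs for Boyan's method give
proofs of Osogami's theorem.  The first is due to \citet{NB}, who
identify the limiting expectations and then apply a law of large numbers
for dependent variables.  Another route, in the manner of \citet{BY},
applies the strong law for Markov chains to the transition sequences of
each fixed length and then exchanges the limit with the sum over lengths.
\citet{Yu12,Yu15} uses truncated traces and the ergodic theory of the
joint process of states and traces, while \citet{TS} use truncated traces
and concentration under $\beta$-mixing.  These later works also treat
off-policy sampling or rates of convergence, which we do not address.

In contrast, our proof only ever conditions on a single transition.  It
does not assume the strong law for Markov chains, which comes out as the
case $\bfu_t=1$ of \eqref{eq:shift}.

\subsection{Borrowed ideas}

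Lemma~\ref{lem:noise} is a case of Rajchman's strong law for orthogonal
variables.  Showing by a martingale argument that the limit points of
the empirical distribution are stationary is a standard route to the
strong law for Markov chains \citep[cf.][]{Breiman}.  The regrouping
before \eqref{eq:AZ} is the content of Theorem~1 of \citet{LSTD}.
Linear equations like \eqref{eq:balance} are known for the
\emph{steady-state expectations} of traces: \citet{SMW} use such
expectations to study stability, assuming that the limits exist and
leaving almost sure convergence aside.  The use of
$(\bfI-\lambda\gamma\bfP)^{-1}$ together with martingale differences is
also akin to the Poisson equation method \citep{BMP}.  Our contribution
is to derive \eqref{eq:balance} directly for the averages along the
sample path, where it proves convergence as well as identifying the
limit.

\subsection{Rewards without a second moment}
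\label{sec:rewards}

An argument by Birkhoff's theorem would extend to rewards that are only
integrable.  Ours does too, by Kolmogorov's truncation of the rewards.
Suppose that, given $\F_t$, the reward $r_{t+1}$ has a law $\nu_{s_t}$,
and that $M=\sum_s\int|x|\,d\nu_s(x)<\infty$.  Only \eqref{eq:bZ} needs
to be checked.  For $t\ge1$, let $r'_t=r_t\,1\{|r_t|\le t\}$.  The law of
$r_t$ is dominated by $\sum_s\nu_s$, so
\begin{align}
  \sum_{t\ge1}\Pr(r'_t\ne r_t)\le M
  \qquad\text{and}\qquad
  \sum_{t\ge1}\frac{\E[(r'_t)^2]}{t^2}\le 2M.
\end{align}
By the first bound, almost surely $r'_t=r_t$ for all large $t$.  By the
second, the martingale with increments
$\bfz_{t-1}\,(r'_t-\E[r'_t\mid\F_{t-1}])/t$ is bounded in $L^2$ and hence
converges almost surely.  Kronecker's lemma then gives
$\avg{\bfz_t\,r_{t+1}}\approx\avg{\bfz_t\,\E[r'_{t+1}\mid\F_t]}$.
Because ${\cal S}$ is finite, $\E[r'_{t+1}\mid\F_t]-R(s_t)\to0$, and
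\eqref{eq:bZ} follows.

\end{document}
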